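# Periodic Q-Learning Converges for Most Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-learning with linear function approximation can oscillate forever, and its projected Bellman equation can have no solution, even when the inherent Bellman error $\delta$ of the features is arbitrarily small. Ridge regularization restores convergence under a fixed behavior policy, but its bias does not vanish with $\delta$. In this work, we show that these failures are rare. Let the reward be perturbed once by a Gaussian combination of the features with standard deviation $\sigma$. Except with probability $\tilde O(\delta/\sigma)$, the unregularized projected Bellman equation has a unique solution, and projected value iteration converges to it from every initial point at rate $(1+\gamma)/2$. The constants are polynomial in the dimension, horizon, number of actions, coverage and mixing, and do not involve the number of states. The result allows epsilon-greedy sampling, for which the iteration is discontinuous. We deduce finite-time convergence of periodic Q-learning and, under a stronger approximation condition, finite termination of least-squares policy iteration. The order $\delta/\sigma$ is optimal up to logarithmic factors, and no ridge coefficient gives the same guarantee.

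## 1 Introduction

Q-learning is one of the basic algorithms of reinforcement learning (RL). With linear function approximation and a periodically updated target, it tracks projected value iteration (P-VI), whose fixed points solve the projected Bellman equation (P-BE). The P-BE may have no solution or several (de Farias and Van Roy, 2000; Lim and Lee, 2025; Mehta and Meyn, 2026). When the behavior policy follows the greedy policy, the iteration is also discontinuous and may cycle between policies. Bertsekas (2018) describes policy oscillation as generic for temporal-difference methods.

The general guarantees for this method are of two kinds. The first shows that the iterates approach a set whose radius is proportional to the approximation error, and leaves their behavior inside that set open (Munos and Szepesvári, 2008; Chen et al., 2023). The second obtains convergence to a point by regularizing the projection until P-VI contracts. This is the approach of periodic regularized Q-learning (PRQ), proposed by Yang, Lim and Lee (2026). PRQ uses a fixed behavior policy, and its bias need not be small when the features are accurate.

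PRQ thus raises the question of how much regularization convergence requires. We show that, with accurate features, most rewards require none. For the remaining rewards, one random perturbation proportional to the approximation error is enough.

The difficulty is that the policies of a large MDP divide the parameter space into very small cells. A perturbation cannot keep the solution away from all cell boundaries, and the iteration can jump across each of them. We show instead that, for a typical reward, the boundaries near the solution have small total weight at every scale simultaneously.

### 1.1 Related works

**Regularized and target-based methods.** Zhang et al. (2021), Lim and Lee (2024) and Yang et al. (2026) prove convergence to the solution of a regularized equation. Lee (2026) studies when target updates stabilize linear Q-learning. Van der Laan and Kallus (2025) combine soft backups with occupancy reweighting and annealing. We keep the hard maximum and the ordinary projection.

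**Policy-dependent sampling.** Gordon (2000) and Meyn (2024) establish boundedness. Perkins and Precup (2002) and Zou et al. (2019) obtain convergence to a point when the policy depends on the parameter with a small Lipschitz constant, which excludes epsilon-greedy policies. Mehta and Meyn (2026) show that realizability of the optimal value function for a single reward does not give uniqueness.

**Random perturbations.** Our main theorem is a smoothed analysis in the sense of Spielman and Teng (2004). Li et al. (2020) perturb tabular rewards to create action gaps. Their gaps shrink with the number of states. Golowich and Moitra (2024) use Gaussian-perturbed linear policies to turn a small inherent Bellman error into a bound on derivatives. Our argument also passes from small errors to small slopes, but it concerns the unsmoothed operator.

### 1.2 Contributions

1. We prove that the P-BE has a unique, globally attracting solution outside a set of rewards whose Gaussian measure is nearly proportional to the inherent Bellman error (Theorem 5.1).
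2. For these rewards, periodic Q-learning converges to that solution with a finite-time guarantee, under i.i.d. or Markovian observations and without an action-gap assumption (Theorem 5.3). An analogous statement holds for policy iteration (Theorem 5.4).
3. We show that the dependence on the inherent Bellman error is sharp. We also give examples, with arbitrarily small error, in which ridge regularization fails for every coefficient or must incur a constant bias (Section 6).

## 2 Preliminaries and notations

**Markov decision process.** We consider a finite MDP $(\mathcal S,\mathcal A,\gamma,\mathcal P,r)$ with $|r(s,a,s')|\le1$, and put $H=1/(1-\gamma)$. The transition matrix is $P\in\mathbb R^{|\mathcal S||\mathcal A|\times|\mathcal S|}$ and the expected reward vector is $R$. For a deterministic policy $\pi$, let $(\Pi_\pi Q)(s)=Q(s,\pi(s))$. The Bellman operator is $\mathcal TQ=R+\gamma P\max_aQ(\cdot,a)$.

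**Notations.** The Euclidean norm is $|\cdot|$. The feature matrix $\Phi$ has rows $\phi(s,a)^\top$, where $\phi(s,a)\in\mathbb R^h$ and $|\phi(s,a)|\le1$. We write
$$\|\theta\|=\|\Phi\theta\|_\infty,\qquad \operatorname{dist}(Q)=\min_\theta\|Q-\Phi\theta\|_\infty ,$$
and also use $\|\cdot\|$ for the induced norm on $h\times h$ matrices. The policy $\pi_\theta$ is greedy for $\Phi\theta$, with ties broken by the smallest action index. Policies of this form are called greedy. The letter $C$ denotes absolute constants that may change from line to line.

Each greedy policy $\pi$ is assigned a sampling distribution $d_\pi$ on $\mathcal S\times\mathcal A$. Let $D_\pi=\operatorname{diag}(d_\pi)$ and $\Sigma_\pi=\Phi^\top D_\pi\Phi$.

**Assumption 2.1.** There are $\mu>0$ and a nonnegative measure $\nu$ on $\mathcal S$, of total mass $L$, such that for all greedy $\pi,\pi'$,
$$\Sigma_\pi\succeq\mu I,\qquad d_\pi^\top P\le\nu^\top,\qquad \|d_\pi-d_{\pi'}\|_1\le\nu\{s:\pi(s)\ne\pi'(s)\}.$$

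Necessarily $\mu\le1\le L$. For a fixed distribution $d$, as in PRQ, one takes $\nu^\top=d^\top P$ and $L=1$. Lemma 4.1 treats epsilon-greedy sampling.

### 2.1 Projected Bellman equation

Let $B_\pi=\Sigma_\pi^{-1}\Phi^\top D_\pi$, so that $\Gamma_\pi=\Phi B_\pi$ is the weighted projection. The P-BE is $\Phi\theta=\Gamma_{\pi_\theta}\mathcal T\Phi\theta$. Throughout, $\delta>0$ is a bound on the inherent Bellman error in the form
$$\operatorname{dist}(\mathcal T\Phi\theta)\le\delta(1+\|\theta\|)\qquad\text{for all }\theta. \tag{1}$$
Since the maximum is positively homogeneous, (1) holds with $\delta$ equal to twice the usual inherent Bellman error on any ball $\{\|\theta\|\le b\}$ with $b\ge1$.

## 3 Perturbed projected Bellman operator

For $w\in\mathbb R^h$, consider the reward $R+\Phi w$. Its Bellman operator is $\mathcal T_wQ=\mathcal TQ+\Phi w$, and its optimal action-value function is denoted by $Q_w$. P-VI for this reward iterates the map
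$$G_w(\theta)=B_{\pi_\theta}\mathcal T_w\Phi\theta=w+b_{\pi_\theta}+N_{\pi_\theta}\theta,$$
where $b_\pi=B_\pi R$ and $N_\pi=\gamma B_\pi P\Pi_\pi\Phi$. Define
$$\kappa=\mu^{-1/2},\qquad \varepsilon=10\kappa H\delta,\qquad \Delta(\theta,\theta')=\nu\{s:\pi_\theta(s)\ne\pi_{\theta'}(s)\},$$
and let $e(\theta)=\|\Phi G_w(\theta)-\mathcal T_w\Phi\theta\|_\infty$, which does not depend on $w$.

**Lemma 3.1.** The following statements hold.

(a) $e(\theta)\le2\kappa\delta(1+\|\theta\|)$. In particular, $e(\theta)\le\varepsilon$ if $\|\theta\|\le4H$.

(b) If $G_w(\theta)=\theta$, then $\|\Phi\theta-Q_w\|_\infty\le He(\theta)$.

(c) If $|w|\le1$, then $\|Q_w\|_\infty\le2H$ and $\operatorname{dist}(Q_w)\le H\varepsilon$.

**Lemma 3.2.** Let $\pi=\pi_\theta$, $\pi'=\pi_{\theta'}$ and $\Delta=\Delta(\theta,\theta')$. Then
$$\|G_w(\theta')-G_w(\theta)\|\le\gamma\|\theta'-\theta\|+e(\theta)+e(\theta'), \tag{2}$$
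$$|G_w(\theta')-G_w(\theta)-N_\pi(\theta'-\theta)|\le\kappa^2\Delta\,\bigl(e(\theta')+2\|\theta'-\theta\|\bigr), \tag{3}$$
$$\|N_{\pi'}-N_\pi\|\le4\kappa^3\Delta. \tag{4}$$

For small $\delta$, inequality (2) gives contraction at distances much larger than $H\varepsilon$. At shorter distances, (3) shows that the behavior depends on the weight of the states that change action. The next proposition is the first step in controlling that weight. Fix one of the matrices $B_\pi$ and call it $B$.

**Proposition 3.3.** Let $w\sim\mathcal N(0,\sigma^2I)$, let $u$ be a unit vector, and let $\kappa H\varepsilon\le\rho\le1/4$. Then
$$\Pr\bigl(|w|\le1,\ |u^\top BQ_w|\le\rho\bigr)\le C\kappa^3H\sqrt h\,\frac{\rho}{\sigma}.$$

The proofs are given in Appendix C.

## 4 Periodic perturbed Q-learning

The sample-based algorithm has the two-loop structure of PRQ. It has no ridge term, and the behavior policy may change at each target update. The vector $w$ stays fixed throughout the run.

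**Algorithm 1** (periodic perturbed Q-learning)

1. Draw $w\sim\mathcal N(0,\sigma^2I)$ and set $\theta_{0,K}=0$.
2. For $t=1,\dots,T$, set $\theta_{t,0}=\theta_{t-1,K}$ and $\pi=\pi_{\theta_{t,0}}$. For $k=0,\dots,K-1$, observe $(s_k,a_k,s_k')$, put $\phi_k=\phi(s_k,a_k)$, and compute
$$y_k=r(s_k,a_k,s'_k)+\phi_k^\top w+\gamma\max_a\phi(s'_k,a)^\top\theta_{t,0},$$
$$\theta_{t,k+1}=\theta_{t,k}+\alpha\,\phi_k\,(y_k-\phi_k^\top\theta_{t,k}).$$

In the *i.i.d. observation model*, $(s_k,a_k)\sim d_\pi$ and $s'_k\sim\mathcal P(\cdot\mid s_k,a_k)$. In the *Markovian observation model*, the data form one trajectory under a behavior policy $\beta_\pi$, where $\beta_\pi(\cdot\mid s)$ depends on $\pi$ only through $\pi(s)$. This includes fixed and epsilon-greedy policies. We assume that the state-action chain has a unique stationary distribution, and take it as $d_\pi$.

In either model, let $\bar P_\pi$ be the transition matrix of the pairs $(s_k,a_k)$, and put
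$$Z_\pi=(I-\bar P_\pi+\mathbf 1d_\pi^\top)^{-1},\qquad \tau=\max_\pi\|Z_\pi\|_\infty .$$
We have $\tau\ge1$, with equality in the i.i.d. model. For aperiodic chains, $\tau$ is at most a constant times the mixing time.

**Lemma 4.1.** In the Markovian model, the conditions on $\nu$ in Assumption 2.1 hold with $L=2\tau C_{\rm cov}$, where $C_{\rm cov}=\sum_s\max_\pi(d_\pi^\top P)(s)$.

The coverage coefficient $C_{\rm cov}$ is at most $c$ whenever all stationary state distributions have density at most $c$ with respect to one probability distribution.

## 5 Main theoretical result

### 5.1 Convergence of the outer loop

**Theorem 5.1.** There is an absolute constant $C_0$ with the following property. Let $p\in(0,1)$ and $n=\sqrt h+\sqrt{2\ln(8/p)}$, and suppose that
$$\frac{C_0\,L|\mathcal A|^2n^4}{\mu^4(1-\gamma)^4}\cdot\frac{\delta}{p}\ \le\ \sigma\ \le\ \frac1n . \tag{5}$$
Then, with probability at least $1-p$ over $w\sim\mathcal N(0,\sigma^2I)$, we have $|w|\le\sigma n$ and the following hold.

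(a) The P-BE for the reward $R+\Phi w$ has a unique solution $\theta_w^*$, and
$$\|G_w(\theta)-\theta_w^*\|\le\frac{1+\gamma}{2}\,\|\theta-\theta_w^*\|\qquad\text{for all }\theta\in\mathbb R^h. \tag{6}$$

(b) The greedy policy is constant in a neighborhood of $\theta^*_w$.

(c) The solution satisfies
$$\|\Phi\theta_w^*-Q_w\|_\infty\le\min\bigl\{(1+4\kappa H)\operatorname{dist}(Q_w),\ 10\kappa H^2\delta\bigr\}.$$

**Remark 5.2.** The theorem has two readings. As a statement about unmodified P-VI, it bounds the measure of the exceptional rewards near any given $R$. Outside this set, the error is controlled by the best approximation of the single function $Q_w$, as in the policy evaluation bound of Tsitsiklis and Van Roy (1997).

As a regularization method, it applies to every $R$ satisfying (1). The smallest $\sigma$ in (5), together with $\|Q_w-Q_0\|_\infty\le H|w|$, gives
$$\|\Phi\theta_w^*-Q_0\|_\infty\le\frac{C\,L|\mathcal A|^2n^5}{p\,\mu^4(1-\gamma)^5}\,\delta .$$
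The bias therefore vanishes with $\delta$. Both readings require $\delta$ to be polynomially small, so that the interval in (5) is nonempty.

The proof, in Appendix D, splits $w$ into a coarse and a fine Gaussian part. By Proposition 3.3, the coarse part places $Q_w$ where few states are nearly tied. A maximal inequality shows that most nearby parameters have few ties at every smaller scale. Each such parameter is a globally attracting solution for some reward. A change of variables shows that these rewards account for nearly all outcomes of the fine part.

### 5.2 i.i.d. and Markovian observation models

**Theorem 5.3.** Assume (5) and fix $w$ in the event of Theorem 5.1. Let $\zeta\in(0,1]$, and choose
$$\alpha=\frac{10^{-6}\mu\zeta}{\tau H^4},\qquad K\ge\frac{4}{\alpha\mu}\ln(32\kappa H),\qquad T\ge4H\ln\frac{6H}{\sqrt\zeta}.$$
In either observation model, $\mathbb E\|\Phi(\theta_{T,K}-\theta_w^*)\|_\infty^2\le\zeta$. The number of samples needed is
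$$TK=\tilde O\!\left(\frac{\tau}{\mu^2(1-\gamma)^5\zeta}\right).$$
If period $t$ uses the step size and length corresponding to $\zeta=t^{-2}$, then the targets converge to $\theta^*_w$ almost surely, and the behavior policy changes only finitely many times.

The proof is given in Appendix E. Table 1 compares this result with earlier guarantees for target-based linear Q-learning.

| | Convergence result | Mechanism | Error controlled by approximation error |
|---|---|---|---|
| Zhang et al. (2021) | point | projection and ridge | no |
| Chen et al. (2023) | bounded set | truncation | yes |
| Yang et al. (2026) | point | ridge | no |
| This work (small $\delta$) | point, also with epsilon-greedy data | none for most rewards | yes |

*Table 1: Guarantees for linear Q-learning with target-based updates.*

### 5.3 Policy iteration and realizability

Least-squares policy iteration (Lagoudakis and Parr, 2003), with exact expectations, is the recursion $\theta_{t+1}=(I-N_\pi)^{-1}(w+b_\pi)$ with $\pi=\pi_{\theta_t}$.

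**Theorem 5.4.** Suppose that $\operatorname{dist}(R+\gamma P\Pi_\pi\Phi\theta)\le\delta(1+\|\theta\|)$ for all $\theta$ and all greedy $\pi$. Suppose also that (5) holds with $(1-\gamma)^6$ in place of $(1-\gamma)^4$. Then, with probability at least $1-p$, the recursion reaches $\theta^*_w$ in finitely many steps from every initial point.

The proof is given in Appendix F. Condition (1) also follows from approximate realizability over the family of rewards, as we show in Appendix C.

**Proposition 5.5.** If $\operatorname{dist}(Q_w)\le\delta'(1+\|w\|)$ for all $w$, and $\kappa\delta'\le1/16$, then (1) holds with $\delta=12\kappa\delta'$.

Thus, if the features represent the optimal values of the whole family accurately enough, periodic Q-learning converges for most of its members.

## 6 Examples

We compare the perturbation with the outer iteration of PRQ,
$$\theta\mapsto(\Sigma_{\pi_\theta}+\eta I)^{-1}\Phi^\top D_{\pi_\theta}\mathcal T\Phi\theta. \tag{7}$$
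In both examples, $\delta\in(0,1]$ is arbitrary, and $h,\mu,L,|\mathcal A|$ are absolute constants.

**Example 6.1** (epsilon-greedy sampling). This is a variant of the aliasing examples of Singh et al. (1994). Let $\mathcal S=\mathcal A=\{1,2\}$, and let $\phi(s,a)$ be the $a$-th unit vector. Action $a$ leads to state $a$. The reward is $\delta$ if $a\ne s$, and $-\delta$ otherwise. The behavior policy takes the greedy action with probability $3/4$. Then (1) holds, $\mu=1/4$ and $L=3/2$.

Let $i$ be the greedy action and $j$ the other one. Their stationary mean rewards are $-\delta/2$ and $\delta/2$. A fixed point of (7) would satisfy
$$\theta_i=c_i(-\delta/2+\gamma\theta_i),\qquad\theta_j=c_j(\delta/2+\gamma\theta_i),$$
where $c_i=3/(3+4\eta)\ge c_j=1/(1+4\eta)$. The first equation gives $\theta_i<0$. Hence $\theta_j>c_j(-\delta/2+\gamma\theta_i)\ge\theta_i$, contradicting the choice of $i$. So *for every $\eta\ge0$, the regularized equation has no solution.*

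For $\eta=0$ and the reward $R+\Phi w$, a solution satisfies $\theta_i-\theta_j=w_i-w_j-\delta$. None exists when $|w_1-w_2|<\delta$, an event with probability of order $\min\{1,\delta/\sigma\}$. The dependence on $\delta/p$ in (5) is therefore optimal up to the logarithm in $n$.

**Example 6.2** (fixed sampling). This example confines the extrapolation effect of Tsitsiklis and Van Roy (1996) to a window of width $O(\delta)$. Let $\gamma=1/2$. In each state, the two actions are sampled equally often and have the same reward and successor.

| State | $\phi(s,1)$ | $\phi(s,2)$ | Reward | Successor | Sampling mass |
|---|---|---|---|---|---|
| $s_0$ | $(0,0,1)$ | $\phi(s,1)$ | $1$ | $s_\infty$ | $63/128$ |
| $s_\pm$ | $(\mp\frac1{16},\frac12,0)$ | $\phi(s,1)$ | $0$ | $s'_\pm$ | $1/4$ each |
| $s'_\pm$ | $\frac12(1,0,\pm\delta)$ | $-\phi(s,1)$ | $0$ | $s_\infty$ | $1/256$ each |
| $s_\infty$ | $0$ | $0$ | $0$ | $s_\infty$ | $0$ |

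The parameter $(0,|\theta_1|/2,1)$ approximates $\mathcal T\Phi\theta$ as required by (1). The covariance matrix is diagonal, with $\mu=1/256$. After one step of (7), $\theta_3$ equals a constant $c>0$. From then on,
$$\theta_1\mapsto-\frac{2}{1+256\eta}\operatorname{clip}(\theta_1,[-\delta c,\delta c]).$$
If $\eta<1/256$, every nonzero $\theta_1$ enters a cycle of length two. If $\eta\ge1/256$, then $c\le126/127$, whereas $Q_0(s_0,\cdot)=1$. So *global convergence by ridge regularization costs a bias of at least $1/127$, however small $\delta$ is.*

## 7 Conclusion

For accurate linear features, nonexistence, multiplicity and oscillation are confined to a set of rewards whose measure is nearly proportional to the inherent Bellman error. A single random perturbation therefore yields convergence to a point, with a bias that vanishes with that error, even under epsilon-greedy sampling. The polynomial factors in (5) have not been optimized. The results do not cover large inherent Bellman error or Q-learning without a target.

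# Appendices

## A Organization

Appendix B contains two Gaussian lemmas, and Appendix C proves the auxiliary statements of the main text. Appendices D, E and F prove Theorems 5.1, 5.3 and 5.4, respectively.

## B Auxiliary preliminaries

**Lemma B.1.** Let $f:\mathbb R^h\to\mathbb R$ be convex and $\Lambda$-Lipschitz, and let $w\sim\mathcal N(0,\sigma^2I)$. At points of differentiability, put $\omega_w(v)=f(w+v)-f(w)-\nabla f(w)^\top v$. Then
$$\mathbb E\sup_{|v|\le t}\omega_w(v)\le4\Lambda\sqrt h\,t^2/\sigma .$$

*Proof.* The function $\omega_w$ is convex, nonnegative and nondecreasing along rays from the origin. Let $\xi\sim\mathcal N(0,I)$ be independent of $w$, and let $u$ be a unit vector. Jensen's inequality over the component of $\xi$ orthogonal to $u$ gives
$$\mathbb E_\xi\,\omega_w(t\xi)\ge\mathbb E_\xi\,\omega_w\bigl(t(u^\top\xi)u\bigr)\ge\Pr(u^\top\xi\ge1)\,\omega_w(tu)\ge\omega_w(tu)/7 .$$
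Hence the supremum is at most $7\,\mathbb E_\xi\,\omega_w(t\xi)$. Finally,
$$\mathbb E\,\omega_w(t\xi)=\mathbb Ef\bigl(\sqrt{\sigma^2+t^2}\,\xi\bigr)-\mathbb Ef(\sigma\xi)\le\Lambda\sqrt h\,\frac{t^2}{2\sigma}.\qquad\square$$

The next lemma is a maximal inequality of Hardy–Littlewood type. Using a Brownian martingale avoids the exponential dependence on dimension of a covering argument.

**Lemma B.2.** Consider finitely many affine hyperplanes in $\mathbb R^h$, with nonnegative weights summing to at most $q$. Let $n\ge1$, $M>0$ and $M\ge nq$. Call $x$ *crowded* if, for some $t>0$, the hyperplanes within distance $t$ of $x$ have total weight greater than $Mt$. Then, for $x\sim\mathcal N(0,I)$,
$$\Pr(|x|\le n,\ x\text{ is crowded})\le Cq/M .$$

*Proof.* Write the hyperplanes as $\{u_i^\top x=c_i\}$, with $|u_i|=1$ and weights $q_i$. Let $X_s$ be a standard Brownian motion in $\mathbb R^h$, and let $g_v$ be the density of $\mathcal N(0,v)$. The process
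$$Y_s=\sum_iq_i\,g_{1-s}(u_i^\top X_s-c_i),\qquad0\le s<1,$$
is a nonnegative martingale with $Y_0\le q$. By Doob's inequality, $\Pr(\sup_sY_s\ge y)\le q/y$.

Condition on $X_1=x$, where $|x|\le n$ and $x$ is crowded at radius $t$. Then $t<q/M\le1/n$. At time $s=1-t^2$, the conditional law of $X_s$ is that of $(1-t^2)x+t\sqrt{1-t^2}\,\xi$, with $\xi$ standard Gaussian. For a hyperplane within distance $t$ of $x$,
$$|u_i^\top X_s-c_i|\le t+t^2n+t|u_i^\top\xi|.$$
This is at most $3t$ with probability at least $2/3$. Apply Markov's inequality to the weight of the hyperplanes for which this fails. With conditional probability at least $1/2$, hyperplanes of total weight at least $Mt/3$ lie within distance $3t$ of $X_s$. In that case $Y_s\ge Mg_1(3)/3$. The probability in the lemma is therefore at most $6q/(g_1(3)M)$. $\square$

## C Omitted proofs in the main manuscript

We use the inequalities
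$$\|\theta\|\le|\theta|\le\kappa\|\theta\|,\qquad|B_\pi y|\le\kappa\|y\|_\infty,\qquad\|(I-\Gamma_\pi)y\|_\infty\le2\kappa\operatorname{dist}(y). \tag{8}$$
The first two follow from $|\phi|\le1$, from $\mu|\theta|^2\le\|\Phi\theta\|_{D_\pi}^2$, and from the nonexpansiveness of $\Gamma_\pi$ in $\|\cdot\|_{D_\pi}$. The third then follows from $(I-\Gamma_\pi)\Phi=0$.

### C.1 Proof of Lemma 3.1

Part (a) follows from (1) and (8). For (b), note that $\|\Phi\theta-\mathcal T_w\Phi\theta\|_\infty=e(\theta)$ and that $\mathcal T_w$ is a $\gamma$-contraction.

For (c), the rewards are bounded by $2$, so $\|Q_w\|_\infty\le2H$. Let $\theta$ attain $\operatorname{dist}(Q_w)$. Comparison with the zero parameter gives $\|\theta\|\le4H$. Hence
$$\operatorname{dist}(Q_w)\le\|\Phi G_w(\theta)-Q_w\|_\infty\le\varepsilon+\gamma\operatorname{dist}(Q_w).\qquad\square$$

### C.2 Proof of Lemma 3.2

Inequality (2) follows from the definition of $e$ and the contraction property of $\mathcal T_w$.

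Since $B_\pi\Phi=I$ and $\Phi^\top D_{\pi'}(I-\Gamma_{\pi'})=0$, we have
$$B_{\pi'}-B_\pi=\Sigma_\pi^{-1}\Phi^\top(D_{\pi'}-D_\pi)(I-\Gamma_{\pi'}).$$
Assumption 2.1 therefore gives, for all vectors $y$ and $v$,
$$|(B_{\pi'}-B_\pi)y|\le\kappa^2\Delta\,\|(I-\Gamma_{\pi'})y\|_\infty,\qquad|B_\pi Pv|\le\kappa^2\sum_s\nu(s)|v(s)|. \tag{9}$$
The vector on the left of (3) equals
$$(B_{\pi'}-B_\pi)\mathcal T\Phi\theta'+\gamma B_\pi Pv,\qquad v=(\Pi_{\pi'}-\Pi_\pi)\Phi\theta'.$$
Here $v$ vanishes where the policies agree. Since both policies are greedy for their respective parameters,
$$0\le v\le(\Pi_{\pi'}-\Pi_\pi)\Phi(\theta'-\theta)\le2\|\theta'-\theta\|$$
entrywise. Thus (9) gives (3). Similarly,
$$(N_{\pi'}-N_\pi)z=\gamma(B_{\pi'}-B_\pi)P\Pi_{\pi'}\Phi z+\gamma B_\pi P(\Pi_{\pi'}-\Pi_\pi)\Phi z .$$
By (8) and (9), this has norm at most $\kappa^2\Delta(2\kappa+2)\|z\|$, which proves (4). $\square$

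### C.3 Proof of Proposition 3.3

Each coordinate of $Q_w$ is a maximum, over policies, of affine functions of $w$. It is therefore convex, and it is $H$-Lipschitz. Split $B^\top u=c_+-c_-$ into its positive and negative parts. By (8), $\|B^\top u\|_1\le\kappa$. Hence
$$f_\pm(w)=c_\pm^\top Q_w,\qquad f=\max\{f_+,f_-\}$$
are convex and $\kappa H$-Lipschitz. Put $y(w)=f_+(w)-f_-(w)=u^\top BQ_w$.

Suppose that $|w|\le1$, $|y(w)|\le\rho$, and $f$ is differentiable at $w$. Replacing $u$ by $-u$ leaves $f$ unchanged, so we may assume $y(w)\ge0$. Then $f(w)=f_+(w)$ and $f\ge f_+$, so every subgradient of $f_+$ at $w$ equals $\nabla f(w)$. Consequently, for all $v$,
$$\omega_w(v)\ge f_-(w+v)-f_+(w+v)=-y(w+v).$$

Choose $\theta$ with $\|\Phi\theta-Q_w\|_\infty\le H\varepsilon$, and set
$$\theta'=\theta-4\rho u,\qquad v=\theta'-G_w(\theta').$$
Then $\|\theta'\|\le4H$ and $G_{w+v}(\theta')=\theta'$. By Lemma 3.1, $\|\Phi\theta'-Q_{w+v}\|_\infty\le H\varepsilon$. Using $B\Phi=I$ and (8), we obtain
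$$y(w+v)\le y(w)-4\rho+2\kappa H\varepsilon\le-\rho .$$
Moreover,
$$\|v\|\le\|\Phi\theta'-\mathcal T_w\Phi\theta'\|_\infty+\varepsilon\le2(H\varepsilon+4\rho)+\varepsilon\le11\rho .$$
Thus, up to a null set, the event in the proposition implies $\sup_{|v|\le11\kappa\rho}\omega_w(v)\ge\rho$. Lemma B.1 and Markov's inequality complete the proof. $\square$

### C.4 Proof of Lemma 4.1

The identity $(I-\bar P_\pi)Z_\pi=I-\mathbf 1d_\pi^\top$ gives the formula of Schweitzer (1968),
$$d_{\pi'}^\top-d_\pi^\top=d_{\pi'}^\top(\bar P_{\pi'}-\bar P_\pi)Z_\pi .$$
The behavior policies agree wherever $\pi$ and $\pi'$ agree. Hence
$$\|d_{\pi'}-d_\pi\|_1\le2\tau\sum_{s:\pi(s)\ne\pi'(s)}(d_{\pi'}^\top P)(s).$$
Take $\nu(s)=2\tau\max_\pi(d_\pi^\top P)(s)$. $\square$

### C.5 Proof of Proposition 5.5

The continuous map $\psi(w)=BQ_w$ satisfies
$$\|\Phi\psi(w)-Q_w\|_\infty\le2\kappa\delta'(1+\|w\|)\le(1+\|w\|)/8 .$$
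From $\Phi w=Q_w-\mathcal TQ_w$ we get $\|w-w'\|\le2\|Q_w-Q_{w'}\|_\infty$. For $t\in[0,1]$, these bounds give
$$\|\psi(w)-\psi(-tw)\|\ge\tfrac38\|w\|-\tfrac14 .$$
Fix $\theta$. The homotopy $\psi(w)-\psi(-tw)+(1-t)(\psi(0)-\theta)$ does not vanish on a sufficiently large sphere. It joins $\psi-\theta$ to an odd map, which has odd degree by Borsuk's theorem. Hence $\psi(w)=\theta$ for some $w$.

For this $w$, the bound $\|w\|\le1+2\|Q_w\|_\infty$ yields $1+\|w\|\le3(1+\|\theta\|)$. Therefore
$$\operatorname{dist}(\mathcal T\Phi\theta)\le\|\mathcal T_w\Phi\theta-\Phi\theta\|_\infty\le2\|\Phi\theta-Q_w\|_\infty\le12\kappa\delta'(1+\|\theta\|).\qquad\square$$

## D Analysis of the outer loop

### D.1 Tie hyperplanes

For each state $s$ and each pair $a<b$ with $\phi(s,a)\ne\phi(s,b)$, let $u$ be the unit vector in the direction of $\phi(s,a)-\phi(s,b)$. We call $u^\perp$ a *tie hyperplane* and give it weight $\nu(s)$. Counting multiplicities, the total weight is at most $L|\mathcal A|^2$.

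If $\pi_\theta(s)\ne\pi_{\theta'}(s)$, the two chosen actions have different features, because ties are broken in a fixed order. Their tie hyperplane meets the segment $[\theta,\theta']$. Hence
$$\Delta(\theta,\theta')\le\text{the total weight of the tie hyperplanes meeting }[\theta,\theta']. \tag{10}$$

Fix $n\ge3$ and a radius $\ell\ge8H\varepsilon$ such that
$$\rho:=\kappa(3nH\varepsilon+\ell)\le1/4. \tag{11}$$
In particular, $\varepsilon\le1/68$ and $2\kappa\delta=\varepsilon/(5H)\le1/(4H)$. Let $\mathcal W$ be the set of $w$ for which $G_w$ has a fixed point $\theta^*_w$ satisfying (6) and
$$\kappa^2\Delta(\theta_w^*,\theta_w^*+z)\,(\varepsilon+2\|z\|)\le\frac{\|z\|}{4H}\qquad\text{whenever }\|z\|\le\ell. \tag{12}$$
This set is semialgebraic, and hence measurable.

### D.2 The fine perturbation

**Proposition D.1.** Fix $w_1$ with $|w_1|\le1$. Let $q=q(w_1)$ be the total weight of the tie hyperplanes $u^\perp$ with $|u^\top BQ_{w_1}|\le\rho$. For $x\sim\mathcal N(0,I)$ and $n\ge\sqrt h$,
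$$\Pr(w_1+\varepsilon x\notin\mathcal W)\le\Pr(|x|>n)+C\kappa^3n^2Hq .$$

*Proof.* We may assume $q\le1/(56\kappa^3n^2H)$, since otherwise the bound is trivial. Define the convex sets
$$U(t)=\{\theta:\|\Phi\theta-Q_{w_1}\|_\infty\le t\},\qquad U=U(3nH\varepsilon+\ell).$$
If $u^\top\theta=0$ for some $\theta\in U$, then $|u^\top BQ_{w_1}|=|u^\top B(Q_{w_1}-\Phi\theta)|\le\rho$. So the tie hyperplanes meeting $U$ have total weight at most $q$. By (10) and Lemma 3.1, all $\theta,\theta'\in U$ satisfy
$$\Delta(\theta,\theta')\le q,\qquad\|\theta\|\le4H,\qquad e(\theta)\le\varepsilon .$$

*Step 1: the linear parts contract.* Choose $\theta_1\in U(H\varepsilon)$, and write $N_1=N_{\pi_{\theta_1}}$. If $\|z\|=16H\varepsilon$, then $\theta_1+z\in U$. By (2) and (3),
$$\|N_1z\|\le\gamma\|z\|+2\varepsilon+\kappa^2q(\varepsilon+2\|z\|)\le\Bigl(\gamma+\frac1{8H}+3\kappa^2q\Bigr)\|z\| .$$
By homogeneity and (4), every $\theta\in U$ satisfies
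$$\|N_{\pi_\theta}\|\le\gamma+\frac1{8H}+7\kappa^3q\le1-\frac3{4H}. \tag{13}$$
In particular, $A=I-N_1$ has $\|A\|\le2$ and $\|A^{-1}\|\le4H/3$.

*Step 2: parametrizing the solutions.* Let $\theta(x)$ be the fixed point of the affine contraction
$$\widehat G_x(\theta)=G_{w_1}(\theta_1)+N_1(\theta-\theta_1)+\varepsilon x .$$
The map $x\mapsto\theta(x)$ is an affine bijection with linear part $\varepsilon A^{-1}$.

Put $\chi=9\kappa^2nHq\le1$. For $\theta\in U(3nH\varepsilon)$ we have $\|\theta-\theta_1\|\le4nH\varepsilon$, so (3) gives
$$|\widehat G_x(\theta)-\varepsilon x-G_{w_1}(\theta)|\le\chi\varepsilon. \tag{14}$$
If also $|x|\le n$, then
$$\|\Phi\widehat G_x(\theta)-Q_{w_1}\|_\infty\le3\gamma nH\varepsilon+\varepsilon+n\varepsilon+\chi\varepsilon\le3nH\varepsilon .$$
Thus $\widehat G_x$ maps the nonempty closed set $U(3nH\varepsilon)$ into itself, and $\theta(x)$ belongs to this set. Define
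$$F(x)=\frac{\theta(x)-G_{w_1}(\theta(x))}{\varepsilon}.$$
By construction, $\theta(x)$ is an exact fixed point of $G_{w_1+\varepsilon F(x)}$. By (14),
$$|F(x)-x|\le\chi\qquad\text{for }|x|\le n. \tag{15}$$

The preimages of the tie hyperplanes under $\theta(\cdot)$ divide $\mathbb R^h$ into finitely many open cells and a null set. On each cell the greedy policy $\pi$ is constant, and $F$ is affine with derivative $I-(N_\pi-N_1)A^{-1}$. If the cell meets $\{|x|\le n\}$, then by (4) all eigenvalues of $(N_\pi-N_1)A^{-1}$ have modulus at most $6\kappa^3Hq<1$. Hence
$$|\det DF|\ge(1-6\kappa^3Hq)^h\ge1-6h\kappa^3Hq. \tag{16}$$

*Step 3: most of these solutions attract globally.* Pull back the tie hyperplanes that meet $U$ under $\theta(\cdot)$, keeping their weights. Apply Lemma B.2 with $M=1/(16\kappa^3H)\ge nq$. The set $\mathcal X$ of uncrowded points with $|x|\le n$ satisfies
$$\Pr(x\in\mathcal X)\ge1-\Pr(|x|>n)-C\kappa^3Hq. \tag{17}$$
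Fix $x\in\mathcal X$, and put $\theta^*=\theta(x)$ and $w=w_1+\varepsilon F(x)$.

Let $0<\|z\|\le\ell$. The segment $[\theta^*,\theta^*+z]$ lies in $U$. Its preimage starts at $x$ and has length $|Az|/\varepsilon\le2\kappa\|z\|/\varepsilon$. By (10),
$$\Delta(\theta^*,\theta^*+z)\le\min\{q,\ 2\kappa M\|z\|/\varepsilon\}.$$
The left side of (12) is therefore at most $(2\kappa^3M+2\kappa^2q)\|z\|\le\|z\|/(4H)$. This proves (12). Combining it with (3) and (13),
$$\|G_w(\theta^*+z)-\theta^*\|\le\Bigl(1-\frac1{2H}\Bigr)\|z\| .$$
If instead $\|z\|>\ell\ge8H\varepsilon$, then (2) and Lemma 3.1(a) give
$$\|G_w(\theta^*+z)-\theta^*\|\le\gamma\|z\|+2\varepsilon+2\kappa\delta\|z\|\le\Bigl(1-\frac1{2H}\Bigr)\|z\| .$$
Since $1-1/(2H)=(1+\gamma)/2$, we have shown that $w_1+\varepsilon F(\mathcal X)\subseteq\mathcal W$.

*Step 4: change of variables.* The map $F$ is injective on $\mathcal X$. Indeed, if $F(x)=F(x')$, then $\theta(x)$ and $\theta(x')$ are fixed by the same map, and (6) forces them to coincide.

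Let $g$ be the standard Gaussian density on $\mathbb R^h$. By (15), on $\mathcal X$ we have
$$g(F(x))\ge e^{-n\chi-\chi^2/2}g(x)\ge(1-2n\chi)g(x).$$
Change variables on each cell. Injectivity, (16) and $h\le n^2$ give
$$\int_{F(\mathcal X)}g\ \ge\int_{\mathcal X}g(F(x))\,|\det DF(x)|\,dx\ \ge\ \Pr(x\in\mathcal X)-24\kappa^3n^2Hq .$$
Together with (17), this proves the proposition. $\square$

### D.3 Proof of Theorem 5.1

The number $n$ in the theorem is at least $\max\{3,\sqrt h\}$. Take $\ell=8H\varepsilon$, so that $\rho\le11\kappa nH\varepsilon$. For large $C_0$, condition (5) implies (11) and $\varepsilon\le\sigma/2$.

Write $w=w_1+\varepsilon x$, where $w_1\sim\mathcal N(0,(\sigma^2-\varepsilon^2)I)$ and $x\sim\mathcal N(0,I)$ are independent. Summing Proposition 3.3 over the weighted tie hyperplanes gives
$$\mathbb E\bigl[q(w_1)\mathbf 1\{|w_1|\le1\}\bigr]\le CL|\mathcal A|^2\kappa^3H\sqrt h\,\rho/\sigma .$$
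The Gaussian bound $\Pr(|x|>\sqrt h+t)\le e^{-t^2/2}$ shows that each of the events $|x|>n$, $|w_1|>1$ and $|w|>\sigma n$ has probability at most $p/8$. By Proposition D.1,
$$\Pr(w\notin\mathcal W\text{ or }|w|>\sigma n)\le\frac{3p}8+CL|\mathcal A|^2\kappa^6H^2n^3\,\frac\rho\sigma. \tag{18}$$
The last term is at most $CL|\mathcal A|^2\kappa^8H^4n^4\delta/\sigma$, which is at most $p/2$ by (5). Since (6) implies uniqueness, this proves (a).

If a fixed point lies on a tie hyperplane $u^\perp$, then $w\in(I-N_\pi)u^\perp-b_\pi$ for some greedy $\pi$. These are finitely many null sets, which proves (b).

For (c), Lemma 3.1 gives $\|\theta_w^*\|\le2H+(\varepsilon/5)(1+\|\theta^*_w\|)$, and hence $\|\theta^*_w\|\le3H$. The same lemma then gives the bound $H\varepsilon=10\kappa H^2\delta$.

For the other bound, let $\theta^\circ$ attain $\operatorname{dist}(Q_w)$. By (8),
$$\|G_w(\theta^\circ)-\theta^\circ\|\le\kappa\|\mathcal T_w\Phi\theta^\circ-\Phi\theta^\circ\|_\infty\le2\kappa\operatorname{dist}(Q_w).$$
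By (6), $\|\theta^\circ-\theta_w^*\|\le2H\|G_w(\theta^\circ)-\theta^\circ\|$. The triangle inequality completes the proof. $\square$

## E Analysis under the two observation models

The inner loop is handled by the standard Poisson-equation method, as in Haque and Maguluri (2024) and Yang et al. (2026).

**Lemma E.1.** Suppose $2\kappa\delta\le1$ and $\alpha\le\mu/(14\tau)$. Condition on the history at the start of a period with target $\theta'$. Put $z_k=\theta_{t,k}-G_w(\theta')$ and $Y=3(1+\|\theta'\|)$. Then
$$\mathbb E|z_K|^2\le4e^{-\alpha\mu K/2}|z_0|^2+80\alpha\tau Y^2/\mu .$$

*Proof.* Let $\pi=\pi_{\theta'}$ and $o_k=(s_k,a_k)$. For the analysis, let $o_K$ also follow the kernel $\bar P_\pi$. We have $z_{k+1}=z_k-\alpha g_k$, where
$$g_k=\phi_k\phi_k^\top z_k-\phi_k\bigl(y_k-\phi_k^\top G_w(\theta')\bigr).$$
The scalar in parentheses has absolute value at most $2(1+\|\theta'\|)+e(\theta')\le Y$. Write $\mathbb E_k$ for expectation given the history through $o_k$. Then $\mathbb E_kg_k=\phi_k\phi_k^\top z_k-\xi(o_k)$, where $|\xi|\le Y$. By the definition of $G_w$, the function $\xi$ has mean zero under $d_\pi$. Define
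$$f(z,o)=z^\top\bigl(\phi(o)\phi(o)^\top-\Sigma_\pi\bigr)z-z^\top\xi(o),\qquad V(z,\cdot)=Z_\pi f(z,\cdot).$$
Since $f(z,\cdot)$ has mean zero, $V-\bar P_\pi V=f$.

Put $S_k=|z_k|+Y$. The matrix $\phi\phi^\top-\Sigma_\pi$ has spectral norm at most $1$. Hence, for all $o$,
$$|g_k|\le S_k,\qquad|V(z_k,o)|\le\tau S_k^2,\qquad|V(z_{k+1},o)-V(z_k,o)|\le3\alpha\tau S_k^2 .$$
Let $\mathcal L_k=|z_k|^2-2\alpha V(z_k,o_k)$. Expanding the square and using the Poisson equation,
$$\begin{aligned}\mathbb E_k\mathcal L_{k+1}&\le\mathcal L_k-2\alpha z_k^\top\Sigma_\pi z_k+7\alpha^2\tau S_k^2\\&\le\mathcal L_k-\alpha\mu|z_k|^2+14\alpha^2\tau Y^2 .\end{aligned}$$
Also,
$$\bigl|\mathcal L_k-|z_k|^2\bigr|\le\tfrac12|z_k|^2+4\alpha\tau Y^2. \tag{19}$$
It follows that $\mathbb E\mathcal L_{k+1}\le(1-\alpha\mu/2)\mathbb E\mathcal L_k+16\alpha^2\tau Y^2$. Iterate this inequality and apply (19) at $k=0$ and $k=K$. $\square$

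**Proof of Theorem 5.3.** Let $m_t=(\mathbb E\|\theta_{t,K}-\theta^*_w\|^2)^{1/2}$. By (6), (8) and $\|\theta_w^*\|\le3H$, the quantities in Lemma E.1 satisfy
$$|z_0|\le2\kappa\|\theta'-\theta_w^*\|,\qquad Y\le3(4H+\|\theta'-\theta_w^*\|).$$
Minkowski's inequality, (6) and Lemma E.1 give
$$m_t\le\Bigl(1-\frac1{2H}+4\kappa e^{-\alpha\mu K/4}\Bigr)m_{t-1}+27\sqrt{\alpha\tau/\mu}\,(4H+m_{t-1}).$$
With the stated $\alpha$ and $K$, this becomes
$$m_t\le\Bigl(1-\frac1{4H}\Bigr)m_{t-1}+\frac{\sqrt\zeta}{8H}.$$
Since $m_0\le3H$, we obtain $m_T\le3He^{-T/(4H)}+\sqrt\zeta/2\le\sqrt\zeta$.

With $\zeta=t^{-2}$ in period $t$, the same recursion gives $m_t=O(1/t)$. Thus $\sum_tm_t^2<\infty$, and the targets converge almost surely. By Theorem 5.1(b), their greedy policies are eventually constant. $\square$

## F Proof of Theorem 5.4

The hypothesis implies (1). Repeat Appendix D.3 with $\ell=8H^3\varepsilon$, so that $\rho\le11\kappa nH^3\varepsilon$. The strengthened form of (5) ensures (11) and absorbs the extra factor $H^2$ in (18). With probability at least $1-p$, the conclusions of Theorem 5.1 hold together with (12). Fix such a $w$.

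Scaling $\theta$ to infinity in the hypothesis gives $\operatorname{dist}(\gamma P\Pi_\pi\Phi\theta)\le\delta\|\theta\|$. By (8), every greedy $\pi$ satisfies
$$\|N_\pi\|\le\gamma+2\kappa\delta\le1-\frac3{4H},\qquad\|b_\pi\|\le1+2\kappa\delta\le2 .$$
So the recursion is well defined, and $\|\theta_{t+1}\|\le4H$.

Write $\pi_t=\pi_{\theta_t}$. Let $\mathcal T_w^{\pi}$ and $Q^{\pi}$ be the evaluation operator and the action-value function of $\pi$ for the reward $R+\Phi w$. The hypothesis and (8) give $\|\Phi\theta_{t+1}-\mathcal T_w^{\pi_t}\Phi\theta_{t+1}\|_\infty\le\varepsilon$. Hence
$$\|\Phi\theta_{t+1}-Q^{\pi_t}\|_\infty\le H\varepsilon .$$

We next use the classical error propagation argument of Bertsekas and Tsitsiklis (1996). Greediness gives
$$\mathcal T_w^{\pi_{t+1}}Q^{\pi_t}\ge\mathcal T_wQ^{\pi_t}-2H\varepsilon\ge Q^{\pi_t}-2H\varepsilon .$$
Iterating the evaluation operator yields $Q^{\pi_{t+1}}\ge Q^{\pi_t}-2H^2\varepsilon$. Applying it once more yields $Q^{\pi_{t+1}}\ge\mathcal T_wQ^{\pi_t}-2H^2\varepsilon$. Therefore
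$$\|Q_w-Q^{\pi_{t+1}}\|_\infty\le\gamma\|Q_w-Q^{\pi_t}\|_\infty+2H^2\varepsilon .$$
Together with Theorem 5.1(c), this gives
$$\limsup_t\|\theta_t-\theta_w^*\|\le2H^3\varepsilon+2H\varepsilon<\ell .$$

Finally, we have the identity
$$(I-N_{\pi_t})(\theta_{t+1}-\theta_w^*)=G_w(\theta_t)+N_{\pi_t}(\theta^*_w-\theta_t)-G_w(\theta_w^*).$$
Once $\|\theta_t-\theta_w^*\|\le\ell$, inequalities (3) and (12) bound the norm of the right side by $\|\theta_t-\theta_w^*\|/(4H)$. Hence $\|\theta_{t+1}-\theta_w^*\|\le\|\theta_t-\theta^*_w\|/3$, and $\theta_t\to\theta_w^*$. By Theorem 5.1(b), $\pi_t=\pi_{\theta_w^*}$ after finitely many steps, and then $\theta_{t+1}=\theta_w^*$. $\square$
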